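\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{\textbf{When does continuous-time moving horizon estimation need a long horizon?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study moving horizon estimation (MHE) without path constraints on the state, for nonlinear continuous-time systems with bounded Jacobians and linear outputs whose detectability is certified by a linear matrix inequality with rate $\kappa$. If the estimation model contains a sufficiently cheap disturbance in the measured directions, and output residuals are penalized accordingly, we show that MHE is robustly globally exponentially stable for every horizon, every sampling pattern with gaps not exceeding the horizon, and every choice of stationary points. For unconstrained additive noise, this only takes a change of the least squares weights, at the price of a larger measurement noise gain. Without such a disturbance, we determine the worst-case horizon threshold exactly: for sampling gaps up to $\delta$, it is $T_0+\min\{\delta,T_0\}$ with $T_0=(\ln4)/\kappa$. Below it, there is a planar system on which globally optimal MHE fails for all constant weights and all discount rates up to $\kappa$. With the weights of the certificate, all sufficiently short horizons are nevertheless stabilizing, so the set of stabilizing horizons can be disconnected.
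\end{abstract}

\section{Introduction}

Feedback and monitoring often rely on state variables that no sensor provides. Moving horizon estimation (MHE) recovers them by fitting a model trajectory to a window of recent data, with an earlier estimate serving as a prior. For nonlinear models this fit is nonconvex. In applications, one therefore keeps the window short and uses a local solver.

Global stability theory asks for the opposite. The results based on incremental input/output-to-state stability \cite{KM,SMKZM} assume a sufficiently long horizon and a global minimizer. A horizon condition of the same type appears in \cite{Ale}, which treats inexact minimization. In continuous time, Schiller and M\"uller \cite{SM} certify detectability by a linear matrix inequality (LMI) with rate $\kappa$. They prove robust stability of globally optimal MHE if the horizon satisfies
\begin{equation}\label{eq:old}
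T>T_0+\bar\delta,\qquad T_0:=(\ln4)/\kappa,
\end{equation}
where $\bar\delta$ is the largest gap between sampling times. Horizon conditions can be avoided by building an auxiliary observer into the scheme, as the model \cite{SJF}, the prior \cite{GBE}, or a candidate solution \cite{SMsub}. Guarantees for particular local solvers \cite{WVD,AG} rest on local contraction properties and a suitable initial guess.

In continuous time the horizon can be arbitrarily small, and the LMI is a pointwise condition that involves neither a horizon nor a sampling pattern. In this paper, we ask whether a system satisfying this LMI needs a condition like \eqref{eq:old} at all. The answer depends on where the disturbances of the estimation model act.

If they can move the state along $\operatorname{im}(P^{-1}C^\top)$, where $P$ solves the LMI and $C$ is the output matrix, then neither a long horizon nor global optimality is needed. Explicit weights give one error bound for all horizons, all admissible sampling patterns and all stationary points (Theorem~\ref{thm:main}). Such a disturbance can always be added to the model, and unconstrained additive noise already contains it (Corollary~\ref{cor:retune}). For Lipschitz Jacobians, it can be penalized so that it has no effect once errors and noise are small (Proposition~\ref{prop:exact}). We assume bounded Jacobians and impose state constraints only at the start of the window. To our knowledge, this is the first global guarantee for nonlinear MHE under this LMI that dispenses with a horizon condition, global optimality and an auxiliary observer simultaneously.

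If the model has no such disturbance, then \eqref{eq:old} is sharp in the worst case for $\bar\delta\le T_0$, including the constant $4$ and the term $\bar\delta$, and no constant weights can improve it. For larger gaps the threshold is $2T_0$ (Theorem~\ref{thm:threshold}). For a fixed system, the obstruction concerns intermediate horizons only (Proposition~\ref{prop:short}).

Several ingredients have a history. Fictitious process noise is a classical tuning device \cite{DS}, and penalized controls on the measured states are used in \cite{ACFK} to smooth estimation landscapes. The contraction along $\ker C$ and the direction $P^{-1}C^\top$ are familiar from observer design \cite{SP}. Our estimate of the linearization error is akin to the tangential cone condition \cite{HNS}, and Proposition~\ref{prop:exact} uses the exact penalty principle \cite{HM}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:free} contains the horizon-free result, Section~\ref{sec:std} treats the unmodified scheme, and Section~\ref{sec:ex} computes weights for a benchmark.

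\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $|x|_P^2=x^\top Px$ for $P\succeq0$, $(r)_+=\max\{r,0\}$, and $(\cdot)^\dagger$ for the pseudoinverse. Given a window $[0,L]$ and a discount rate $\alpha$, let
\[
\I[F]=\int_0^Le^{\alpha\tau}F(\tau)\,d\tau,\qquad
\langle z,z'\rangle_P=\I[z^\top Pz'],\qquad \|z\|_P^2=\langle z,z\rangle_P .
\]

\subsection{Problem setup}
The systems of interest are
\begin{equation}\label{eq:sys}
\dot x=f(x,u,w),\qquad y=Cx+Dw,\qquad x(0)=\chi .
\end{equation}
The known input $u$ and the disturbance $w$ are measurable and locally essentially bounded, with values in $\mathcal U\subseteq\R^{n_u}$ and in a closed convex set $\mathcal W\subseteq\R^q$. The true state is known to remain in a closed convex set $\mathcal X\subseteq\R^n$, possibly $\R^n$.

\begin{assumption}[LMI certificate]\label{ass:lmi}
On $\R^n\times\mathcal U\times\mathcal W$, the function $f$ is continuous and has bounded continuous Jacobians $A=\partial f/\partial x$ and $B=\partial f/\partial w$. There are $P,Q,R\succ0$ and $\kappa>0$ such that, at every point of this set,
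\begin{equation}\label{eq:lmi}
2\xi^\top P(A\xi+B\omega)+\kappa|\xi|_P^2\le|\omega|_Q^2+|C\xi+D\omega|_R^2\qquad\text{for all }\xi\in\R^n,\ \omega\in\R^q .
\end{equation}
\end{assumption}

Inequality \eqref{eq:lmi} is the LMI of \cite[Th.~2]{SM}, written as a quadratic form.

\begin{remark}[Certificates near $\mathcal X$]
It suffices to verify Assumption~\ref{ass:lmi} for $x$ in a closed $\varepsilon$-neighborhood of $\mathcal X$. Take coordinates with $P=I$. Let $\pi$ be the projection onto this neighborhood, mollified with a symmetric kernel of radius $\varepsilon$. Then $\pi$ is the identity on $\mathcal X$, and its Jacobian is symmetric with $0\preceq\pi'\preceq I$. The function $f(\pi(x),u,w)-\Lambda(x-\pi(x))$ equals $f$ for $x\in\mathcal X$. With $\xi'=(I-\pi')\xi$, its state Jacobian $A_e$ satisfies
\[
2\xi^\top A_e\xi\le2\xi^\top A\xi+2\|A\||\xi||\xi'|-2\Lambda|\xi'|^2\le2\xi^\top A\xi+\tfrac{\|A\|^2}{2\Lambda}|\xi|^2 .
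\]
For large $\Lambda$, Assumption~\ref{ass:lmi} thus holds globally with an arbitrarily small loss in $\kappa$.
\end{remark}

Estimates are computed at the times $\mathcal T=\{t_1<t_2<\dots\}$, where $t_1>t_0:=0$ and $t_i\to\infty$. Let $\bar\delta=\sup_i(t_i-t_{i-1})$, and let $k(t)$ be the first sampling time not smaller than $t$. We call $\mathcal T$ \emph{admissible} for the horizon $T$ if $\bar\delta\le T$, that is, if no data are skipped.

\begin{definition}[RGES, cf.\ {\cite[Def.~2]{SM}}]
An estimator with initial estimate $\hat\chi$ is robustly globally exponentially stable (RGES) if there are $K,\gamma>0$ such that
\[
|x(t_i)-\hat x(t_i)|^2\le Ke^{-\gamma t_i}|\chi-\hat\chi|^2+K\int_0^{t_i}e^{-\gamma(t_i-\tau)}|w(\tau)|^2d\tau
\]
for all $t_i\in\mathcal T$, all $\hat\chi$, and all trajectories of \eqref{eq:sys} in $\mathcal X$.
\end{definition}

\section{Moving horizon estimation with an arbitrary horizon}\label{sec:free}

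\subsection{Setup}
At time $t_i$, let $L=\min\{t_i,T\}$ and let $p=\hat x(t_i-L)$ be the prior. When discussing a single window, we shift it to $[0,L]$.

The \emph{standard scheme} with weights $(P,Q,R,\alpha)$ minimizes
\begin{equation}\label{eq:J0}
J_0=2|\bar\chi-p|_P^2+2\|\bar w\|_Q^2+\|\bar y-y\|_R^2
\end{equation}
over $\bar\chi\in\mathcal X$ and $\bar w\in L^2([0,L];\mathcal W)$. Here $(\bar x,\bar y)$ solves \eqref{eq:sys} with initial state $\bar\chi$ and disturbance $\bar w$. The trajectory $\bar x$ computed at $t_i$ defines $\hat x$ on $(t_{i-1},t_i]$, and $\hat x(0)=\hat\chi$. Up to a positive factor in the cost, this is the scheme of \cite{SM} with $\lambda=e^{-\alpha}$ and without path constraints on $\bar x$ and $\bar y$.

Now define
\[
\mathcal V=\operatorname{im}(P^{-1}C^\top),\qquad M=(CP^{-1}C^\top)^\dagger,\qquad N=P^{-1}C^\top MC .
\]
The matrix $N$ is the $P$-orthogonal projector onto $\mathcal V$. Its kernel is $\ker C$, and $|N\xi|_P=|C\xi|_M$. The \emph{augmented scheme} has an additional decision variable $\bar v\in L^2([0,L];\mathcal V)$. It uses the model
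\[
\dot{\bar x}=f(\bar x,u,\bar w)+\bar v,\qquad\bar y=C\bar x+D\bar w
\]
and the cost
\begin{equation}\label{eq:J}
J=J_0+2\,\I\big[\varphi(\bar v)+\psi(\bar y-y)+\psi(D\bar w)\big],
\end{equation}
where, for parameters $g>0$ and $\mu\ge0$,
\[
\varphi(v)=6\mu|v|_P+\tfrac3g|v|_P^2,\qquad\psi(e)=g\,(|e|_M-\mu)_+^2 .
\]
For $\mu=0$, this is again a discounted least squares problem.

A feasible point $\bar z$ is \emph{stationary} if the one-sided derivative $J'(\bar z;z-\bar z)$ is nonnegative for every feasible $z$, and likewise for $J_0$. These derivatives exist: the penalties are convex, and under Assumption~\ref{ass:lmi} the state is differentiable along feasible directions, with derivative given by the linearized equation. Every local minimizer is stationary. If $f$ is affine in $w$, a global minimizer exists by the direct method. For other $f$, our statements concern runs of the schemes in which the points in question exist.

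The tuning involves three constants. Let $a$ be the supremum of $|NA\xi|_P$ over all Jacobians $A$ and all $\xi\in\ker C$ with $|\xi|_P\le1$. For two points $(\bar x,\bar w)$ and $(x,w)$, put $\Delta x=\bar x-x$, $\Delta w=\bar w-w$ and
\begin{equation}\label{eq:d}
d=\bar A\Delta x+\bar B\Delta w-f(\bar x,u,\bar w)+f(x,u,w),\qquad r^2=|\Delta x|_P^2+\tfrac1\kappa|\Delta w|_Q^2,
\end{equation}
where $\bar A,\bar B$ are the Jacobians at $(\bar x,u,\bar w)$. Let $\ell_1,\ell_2$ be such that always $|d|_P\le\ell_1r$ and $|d|_P\le\ell_2r^2$. The constants $a$ and $\ell_1$ are finite, and $\ell_2$ is finite if the Jacobians are Lipschitz in $(x,w)$, uniformly in $u$.

\begin{assumption}[Tuning]\label{ass:tune}
The weights $P,Q,R$ are those of Assumption~\ref{ass:lmi}. With $\beta=\kappa-\alpha$, the parameters $\alpha\in(0,\kappa)$, $\theta\in(0,1)$, $g$ and $\mu$ satisfy $\gamma:=\alpha-2\theta\beta>0$ and
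\begin{equation}\label{eq:tune}
\frac{3\ell_1^2}{g}\Big(1+\frac{2a}\beta\Big)^2+6\mu\ell_2\Big(1+\frac{2a}{\kappa-2\alpha}\Big)\le\theta\beta .
\end{equation}
If $\mu=0$, the second term is omitted. If $\mu>0$, we require $\ell_2<\infty$ and $\alpha<\kappa/2$.
\end{assumption}

This assumption involves neither $T$ nor $\mathcal T$. It can be met for any $\gamma\in(0,\kappa)$ with $\mu=0$ and $g$ large. If $\ell_2<\infty$, it can be met for any $\gamma\in(0,\kappa/2)$ with some $\mu>0$.

\subsection{Robust stability analysis}
Comparing a global minimizer with the true trajectory loses a factor $4$ per window \cite[Prop.~2]{SM}, and this is the origin of \eqref{eq:old}. We use first-order optimality instead. The variable $\bar v$ lets us move a stationary point towards the true trajectory so that, to first order, the output residual shrinks exactly as it would for a linear system. The remaining linearization error lies in $\ker C$, where \eqref{eq:lmi} makes it decay. Let
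\[
\sigma(w)=\tfrac1{1-\theta}|w|_Q^2+2\psi(Dw).
\]

\begin{proposition}\label{prop:window}
Let Assumptions~\ref{ass:lmi} and~\ref{ass:tune} hold. Every stationary point of \eqref{eq:J} satisfies
\[
e^{\alpha\tau}|\bar x(\tau)-x(\tau)|_P^2\le c\,\big(|x(0)-p|_P^2+\I[\sigma(w)]\big),\qquad\tau\in[0,L],
\]
with $c=\min\{e^{\theta\beta L},(1-\theta)^{-1}\}$. At $\tau=L$, the inequality holds with $c=1$.
\end{proposition}

We prove this in Appendix~\ref{app:window}. To concatenate such bounds, we follow the priors backwards. Given $s_0>0$, define
\[
k_j=k(s_j),\qquad s_{j+1}=(k_j-T)_+,\qquad I_j=(s_{j+1},k_j],
\]
and stop at the first index $\bar\jmath$ with $s_{\bar\jmath+1}=0$. The value $\hat x(s_j)$ is computed on the window $I_j$ from the prior $\hat x(s_{j+1})$.

\begin{lemma}\label{lem:chain}
If $\mathcal T$ is admissible, this chain is finite, and every time lies in at most two of the $I_j$. Moreover, $k_0-k_j\ge(j-1)H_0$ with $H_0=\max\{T/2,\,T-\bar\delta\}$.
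\end{lemma}
\begin{proof}
If $k_j>T$, the sampling time preceding $k_j$ is at least $k_j-T$, so $k_{j+1}<k_j$. Since $k_{j+1}$ is the first sampling time not smaller than $k_j-T$, it follows that $k_{j+2}<k_j-T$. Thus $I_{j+2}$ lies to the left of $I_j$, and $k_0-k_j\ge\lfloor j/2\rfloor T$. Finally, $k_{j+1}\le k_j-T+\bar\delta$.
\end{proof}

Let $V(t)=|x(t)-\hat x(t)|_P^2$. Suppose a bound as in Proposition~\ref{prop:window} holds at the time $s_j$ of the window $I_j$, with factor $c_j$. Repeated substitution gives
\begin{equation}\label{eq:unroll}
e^{\alpha s_0}V(s_0)\le c_0\cdots c_{\bar\jmath}\,V(0)+\sum_{j=0}^{\bar\jmath}c_0\cdots c_j\int_{I_j}e^{\alpha\tau}\sigma(w(\tau))\,d\tau .
\end{equation}

\begin{theorem}[RGES for every horizon]\label{thm:main}
Let Assumptions~\ref{ass:lmi} and~\ref{ass:tune} hold. For every $T>0$, every admissible $\mathcal T$ and every choice of stationary points, the augmented scheme satisfies
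\begin{equation}\label{eq:main}
|x(t_i)-\hat x(t_i)|_P^2\le e^{-\gamma t_i}|\chi-\hat\chi|_P^2+\frac2{1-\theta}\int_0^{t_i}e^{-\gamma(t_i-\tau)}\sigma(w(\tau))\,d\tau
\end{equation}
for all $t_i\in\mathcal T$. In particular, it is RGES with constants independent of $T$ and $\mathcal T$.
\end{theorem}
\begin{proof}
Take $s_0=k_0=t_i$. By Proposition~\ref{prop:window}, \eqref{eq:unroll} holds with $c_0=1$ and $c_j=\min\{e^{\theta\beta|I_j|},(1-\theta)^{-1}\}$ for $j\ge1$. Lemma~\ref{lem:chain} gives $\sum_j|I_j|\le2t_i$, hence $c_0\cdots c_{\bar\jmath}\le e^{2\theta\beta t_i}$. For $j\ge1$ and $\tau\in I_j$, it gives $(j-1)T\le2(t_i-\tau)$, so that
\[
c_0\cdots c_j\le\frac{e^{\theta\beta(j-1)T}}{1-\theta}\le\frac{e^{2\theta\beta(t_i-\tau)}}{1-\theta}.
\]
The last expression also bounds $c_0$ for $\tau\in I_0$. Each $\tau$ occurs in at most two integrals in \eqref{eq:unroll}. Dividing by $e^{\alpha t_i}$ yields \eqref{eq:main}. Finally, $\sigma(w)$ is bounded by a multiple of $|w|^2$.
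\end{proof}

If the model already has a disturbance acting along $\mathcal V$, no new variable is needed. This is the case for $\dot x=f_0(x,u)+w_1$, $y=Cx+w_2$ with unconstrained $w$.

\begin{corollary}[Retuning suffices]\label{cor:retune}
Let Assumptions~\ref{ass:lmi} and~\ref{ass:tune} hold with $\mu=0$ and $\mathcal W=\R^q$. Suppose there is a matrix $G$ such that $f(x,u,w+Gv)=f(x,u,w)+v$ and $DGv=0$ for all $(x,u,w)$ and all $v\in\mathcal V$. Define
\[
\tilde Q^{-1}=(Q+gD^\top MD)^{-1}+\tfrac g3GNP^{-1}G^\top,\qquad\tilde R=R+2gM .
\]
Then the standard scheme with weights $(P,\tilde Q,\tilde R,\alpha)$ satisfies \eqref{eq:main} for every $T>0$, every admissible $\mathcal T$ and every choice of stationary points.
\end{corollary}
\begin{proof}
The minimum of $|w|^2_{Q+gD^\top MD}+\frac3g|v|_P^2$ over all splittings $\tilde w=w+Gv$ with $v\in\mathcal V$ equals $|\tilde w|_{\tilde Q}^2$. The retuned cost therefore satisfies $\tilde J_0(\bar\chi,w+Gv)\le J(\bar\chi,w,v)$, with equality at the optimal splitting. Hence the optimal splitting of a stationary point of $\tilde J_0$ is stationary for $J$. Both points generate the same trajectory.
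\end{proof}

\begin{remark}[Gains]
The bound in \cite[Th.~1]{SM} has the factors $4$ and $8$ in front of the initial error and of $|w|_Q^2$. In \eqref{eq:main} they are $1$ and $2/(1-\theta)^2$. The price is the term $\psi(Dw)$, which grows with $g$. It concerns measurement noise only, and it vanishes as long as $|Dw|_M\le\mu$. Note that \eqref{eq:lmi} also yields a Luenberger observer with gain $\frac12P^{-1}C^\top R$, so Theorem~\ref{thm:main} does not enlarge the class of systems that admit an observer.
\end{remark}

A large $g$ with $\mu=0$ makes the estimator largely disregard the model along $\mathcal V$. With $\mu>0$, the model is kept exactly when errors are small, as the next result shows (see Appendix~\ref{app:exact}).

\begin{proposition}\label{prop:exact}
Let Assumptions~\ref{ass:lmi} and~\ref{ass:tune} hold with $\mu>0$, and fix $T$. There is $\varepsilon>0$ with the following property. If $|x(0)-p|_P\le\varepsilon$ and $|w|\le\varepsilon$ almost everywhere on a window, then every stationary point of $J$ has $\bar v=0$, and $(\bar\chi,\bar w)$ is the unique global minimizer of the standard problem with weights $(P,Q,R,\alpha)$ and prior $p$.
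\end{proposition}

By \eqref{eq:unroll}, the error of a prior $\hat x(s)$ obeys the bound \eqref{eq:main} at $t_i=k(s)$, multiplied by $e^{\alpha T}/(1-\theta)$. For sufficiently small disturbances, Proposition~\ref{prop:exact} therefore applies to all windows after a finite transient, from any initial estimate.

\section{Stabilizing horizons of the standard scheme}\label{sec:std}

We now drop the assumption that a disturbance acts along $\mathcal V$.

\begin{theorem}[Exact threshold]\label{thm:threshold}
Let $\kappa>0$, $T_0=(\ln4)/\kappa$ and $0<\delta\le T$.
\begin{enumerate}
\item[(a)] Let $T>T_0+\min\{\delta,T_0\}$. For every system satisfying Assumption~\ref{ass:lmi} and every $\mathcal T$ with $\bar\delta\le\delta$, the standard scheme with weights $(P,Q,R,\kappa)$ and global minimizers is RGES.
\item[(b)] Let $T<T_0+\min\{\delta,T_0\}$. There are a set $\mathcal T$ with $\bar\delta\le\delta$ and a smooth system with $\mathcal X=\R^2$, $\mathcal W=\R$ and compact $\mathcal U$, satisfying Assumption~\ref{ass:lmi} with this $\kappa$, such that the following holds. For all constant weights $\tilde P,\tilde Q,\tilde R\succ0$ and every $\tilde\alpha\in[0,\kappa]$, there are $u$ and $\hat\chi$ such that, along the trajectory $x\equiv0$, $w\equiv0$, the estimates $\hat x(t_i)$ of the standard scheme with global minimizers do not converge to $0$.
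\end{enumerate}
If $T<T_0$, then (b) also holds with any equidistant $\mathcal T$ whose period divides $T$.
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\alpha=\kappa$ and $\Delta y=\bar y-y$. Averaging \eqref{eq:lmi} over the segment between $(x,w)$ and $(\bar x,\bar w)$ and integrating in time gives
\begin{equation}\label{eq:S0}
e^{\kappa\tau}|\Delta x(\tau)|_P^2\le S_0:=|\Delta x(0)|_P^2+\|\Delta w\|_Q^2+\|\Delta y\|_R^2 .
\end{equation}
As in \cite[Prop.~2]{SM}, optimality implies
\[
S_0\le2|x(0)-p|_P^2+2\|w\|_Q^2+J_0(\bar z)\le4|x(0)-p|_P^2+4\|w\|_Q^2 .
\]
Thus \eqref{eq:unroll} holds with $c_j=4$ and $|w|_Q^2$ in place of $\sigma(w)$.

Whenever all $c_j$ equal some $\bar c\ge1$, Lemma~\ref{lem:chain} gives $c_0\cdots c_j\le\bar c^{\,2}\,\bar c^{\,(k_0-k_j)/H_0}$. Hence \eqref{eq:unroll} implies RGES with rate $\kappa-(\ln\bar c)/H_0$, provided that
\begin{equation}\label{eq:crit}
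\ln\bar c<\kappa H_0 .
\end{equation}
For $\bar c=4$, this holds if $T>T_0+\delta$ or $T>2T_0$.
\end{proof}

Part (b) is proved in Appendix~\ref{app:lower}. Its system has two regimes, selected by the input. One defeats every large prior weight by instability. The other defeats every small prior weight by offering, in each window of a chain, a wrong trajectory that fits the data and starts closer to the prior than the true one.

That system depends on $T$, and necessarily so by the following result (see Appendix~\ref{app:short}).

\begin{proposition}[Short horizons]\label{prop:short}
Under Assumption~\ref{ass:lmi}, there is $T_1>0$, depending on the system and its certificate, such that the standard scheme with weights $(P,Q,R,\kappa)$ is RGES for every $T\le T_1$, every admissible $\mathcal T$ and every choice of stationary points.
\end{proposition}

To combine the two results, take the system of Theorem~\ref{thm:threshold}(b) for some $T_*<T_0$, use the weights of its certificate, and sample once per horizon. Globally optimal MHE is then RGES for all small horizons and for all large ones, but not for $T=T_*$. Lengthening the horizon can therefore destabilize the estimator.

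\section{Example}\label{sec:ex}

Consider the batch reactor used in \cite{SM},
\[
\dot x_1=-2k_1x_1^2+2k_2x_2+w_1,\qquad\dot x_2=k_1x_1^2-k_2x_2+w_2,\qquad y=x_1+x_2+w_3,
\]
with $k_1=0.16$, $k_2=0.0064$, $\mathcal X=[0.1,5]^2$ and $|w_i|\le0.1$. We continue $x_1^2$ by its tangents outside $[0.1,5]$. In the coordinates $(x_1+x_2,\,x_1)$,
\[
A=\begin{bmatrix}k_2&-\varrho\\2k_2&-2\varrho\end{bmatrix},\qquad\varrho\in[0.0384,\,1.6064],\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Take $P=\operatorname{diag}(10^{-4},1)$ and $\kappa=0.1$. By Young's inequality, the left side of \eqref{eq:lmi} is at most $0.01\xi_1^2+41\omega_1^2+\omega_2^2$. So \eqref{eq:lmi} holds with $Q=\operatorname{diag}(41,1,0.02)$ and $R=0.02$.

Here $M=10^{-4}$ and $a\le0.0161$, and we may take $\ell_1^2=9.84$ and $\ell_2=0.321$. Assumption~\ref{ass:tune} holds with
\[
\alpha=0.04,\qquad\theta=1/6,\qquad g=15000,\qquad\mu=10^{-3}.
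\]
Since $|w_3|\le0.1$ means $|Dw|_M\le\mu$, the term $\psi(Dw)$ vanishes on the whole disturbance set. For every horizon, every admissible sampling set and all stationary points, Theorem~\ref{thm:main} gives
\[
|x(t_i)-\hat x(t_i)|_P^2\le e^{-0.02t_i}|\chi-\hat\chi|_P^2+2.88\int_0^{t_i}e^{-0.02(t_i-\tau)}|w(\tau)|_Q^2\,d\tau .
\]
This certificate was chosen to be checkable by hand, and its rate is modest. Condition \eqref{eq:old} would require a horizon above roughly $\bar\delta+13.9$ with it, and above roughly $\bar\delta+1.5$ with the numerical certificate of \cite{SM}.

\section{Conclusion}

For systems with bounded Jacobians, linear outputs and an LMI certificate, we determined when continuous-time MHE needs a long horizon. A suitably penalized disturbance along $\operatorname{im}(P^{-1}C^\top)$ removes the horizon condition and the need for global optimality. Without it, the worst-case threshold is $T_0+\min\{\delta,T_0\}$, and constant weights cannot lower it. Our results do not cover path constraints on the state, nonlinear outputs, state-dependent metrics, or the case of equality in Theorem~\ref{thm:threshold}.

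\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:window}}\label{app:window}

Let $\Delta x$, $\Delta w$, $\Delta y$ denote estimate minus truth, and let $d$ and $r$ be given by \eqref{eq:d}. Define
\[
S=|\Delta x(0)|_P^2+\|\Delta w\|_Q^2+\|\Delta y\|_R^2+\I\big[\varphi(\bar v)+\psi(\Delta y)+\psi(D\bar w)+\psi(Dw)\big]
\]
and $X(\tau)=\int_0^\tau e^{\alpha s}|\Delta x(s)|_P^2\,ds$.

\emph{Step 1: dissipation.} For $b_1,b_2\ge0$, we have $2b_1b_2\le2\mu b_1+b_1^2/g+g(b_2-\mu)_+^2$. Since $\bar v\in\mathcal V$ and $C\Delta x=\Delta y-D\bar w+Dw$, three applications give
\[
2\Delta x^\top P\bar v\le2|\bar v|_P|C\Delta x|_M\le\varphi(\bar v)+\psi(\Delta y)+\psi(D\bar w)+\psi(Dw).
\]
Averaging \eqref{eq:lmi} over the segment between $(x,w)$ and $(\bar x,\bar w)$ yields
\[
\tfrac d{d\tau}|\Delta x|_P^2+\kappa|\Delta x|_P^2\le|\Delta w|_Q^2+|\Delta y|_R^2+2\Delta x^\top P\bar v .
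\]
We multiply by $e^{\alpha\tau}$ and integrate. All integrands in $S$ are nonnegative, so
\begin{equation}\label{eq:diss}
\dot X(\tau)+\beta X(\tau)\le S,\qquad\tau\in[0,L].
\end{equation}

\emph{Step 2: a test direction.} Define $\zeta$ and $m$ by
\[
\dot\zeta=(I-N)(\bar A\zeta+d),\qquad\zeta(0)=0,\qquad m=-N(\bar A\zeta+d).
\]
Then $C\zeta=0$, $m\in L^2([0,L];\mathcal V)$ and $\dot\zeta=\bar A\zeta+d+m$. Since $\frac d{d\tau}\Delta x=\bar A\Delta x+\bar B\Delta w-d+\bar v$, we obtain
\[
\tfrac d{d\tau}(\Delta x+\zeta)=\bar A(\Delta x+\zeta)+\bar B\Delta w+(\bar v+m).
\]
Consider the feasible point $z=(x(0),w,-m)$. The last equation says that the derivative of the state in the direction $z-\bar z$ is $-(\Delta x+\zeta)$. Because $C\zeta=0$, the derivative of the output is exactly $-\Delta y$.

\emph{Step 3: the cost of $m$.} Inequality \eqref{eq:lmi} with $\xi=\zeta$ and $\omega=0$ gives $2\zeta^\top P\bar A\zeta\le-\kappa|\zeta|_P^2$. Also, $\zeta^\top PN=0$. Hence $\frac d{d\tau}|\zeta|_P^2\le-\kappa|\zeta|_P^2+2|\zeta|_P|d|_P$, and
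\[
|\zeta(\tau)|_P\le\int_0^\tau e^{-\kappa(\tau-s)/2}|d(s)|_P\,ds .
\]
Young's convolution inequality gives $\|\zeta\|_P\le\frac2\beta\|d\|_P$. If $\alpha<\kappa/2$, it also gives $\I[|\zeta|_P]\le\frac2{\kappa-2\alpha}\I[|d|_P]$. Using $|m|_P\le a|\zeta|_P+|d|_P$, the bounds $|d|_P\le\ell_1r$ and $|d|_P\le\ell_2r^2$, and \eqref{eq:tune}, we find
\begin{equation}\label{eq:m}
\I[\varphi(m)]\le\theta\beta\,\I[r^2]\le\theta\beta X(L)+\theta\|\Delta w\|_Q^2\le\theta\beta X(L)+\|\bar w\|_Q^2+\tfrac\theta{1-\theta}\|w\|_Q^2 .
\end{equation}

\emph{Step 4: stationarity.} By Step 2 and the convexity of $\varphi$ and $\psi$,
\begin{align*}
0\le\tfrac12J'(\bar z;z-\bar z)\le{}&-2(\bar\chi-p)^\top P\Delta x(0)-2\langle\bar w,\Delta w\rangle_Q-\|\Delta y\|_R^2\\
&+\I\big[\varphi(m)-\varphi(\bar v)-\psi(\Delta y)+\psi(Dw)-\psi(D\bar w)\big].
\end{align*}
We insert
\begin{equation}\label{eq:polar}
2(\bar\chi-p)^\top P\Delta x(0)\ge|\Delta x(0)|_P^2-|x(0)-p|_P^2,\qquad
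2\langle\bar w,\Delta w\rangle_Q=\|\bar w\|_Q^2+\|\Delta w\|_Q^2-\|w\|_Q^2
\end{equation}
and obtain
\[
S+\|\bar w\|_Q^2\le|x(0)-p|_P^2+\|w\|_Q^2+2\I[\psi(Dw)]+\I[\varphi(m)].
\]
With \eqref{eq:m} and $E=|x(0)-p|_P^2+\I[\sigma(w)]$, this gives $S\le E+\theta\beta X(L)$.

\emph{Step 5: conclusion.} At $\tau=L$, inequality \eqref{eq:diss} gives $\dot X(L)\le S-\beta X(L)\le E$. It also implies $\beta X(L)\le(1-e^{-\beta L})S$. Hence, for all $\tau$,
\[
\dot X(\tau)\le S\le\frac E{1-\theta+\theta e^{-\beta L}} .
\]
The denominator is at least $1-\theta$, and it is at least $e^{-\theta\beta L}$ by convexity of the exponential. Since $\dot X(\tau)=e^{\alpha\tau}|\Delta x(\tau)|_P^2$, both claims follow.\qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

The letter $K$ denotes constants depending only on the system, the tuning and $T$. By the preceding proof, $S\le K\varepsilon^2$, so $\sup|\Delta x|+\|\Delta y\|_R\le K\varepsilon$.

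A direction $(0,\delta w,\delta v)$ produces a state derivative bounded by $K\,\I[|\delta w|+|\delta v|]$. The gradient of the stage cost with respect to the state is bounded by $K|\Delta y|$. The contribution of the state to $J'$ is therefore at most $K\varepsilon\,\I[|\delta w|+|\delta v|]$.

The direction $\delta w=0$, $\delta v=-\bar v$ now gives $0\le(K\varepsilon-12\mu)\I[|\bar v|_P]$. Thus $\bar v=0$ for small $\varepsilon$.

Next, take $\delta v=0$, and $\delta w=-\Delta w$ on a measurable set and zero elsewhere. With the state fixed at $\bar x(\tau)$, the stage cost as a function of the disturbance $\omega$ is $2|\omega|_Q^2$ plus a convex $C^1$ function. Its gradient at $\omega=w(\tau)$ is bounded by $K\varepsilon$. Since the set is arbitrary, stationarity gives $4|\Delta w|_Q^2\le K\varepsilon|\Delta w|$ almost everywhere. Hence $|D\bar w|_M$ and $|\Delta y|_M$ are at most $K\varepsilon<\mu$. The $\psi$-terms and their derivatives vanish, so $\bar z=(\bar\chi,\bar w)$ is stationary for $J_0$.

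Finally, let $z'=(\chi',w')$ be feasible for the standard problem, with output $y'$. Put
\[
\nu^2=2|\bar\chi-\chi'|_P^2+2\|\bar w-w'\|_Q^2+\|\bar y-y'\|_R^2 .
\]
Let $d'$ be the defect \eqref{eq:d} for this pair of trajectories, and let $\dot\zeta=\bar A\zeta+d'$, $\zeta(0)=0$. Gronwall's inequality and $\ell_2<\infty$ give $\sup|\zeta|\le K\nu^2$. Expanding the squares,
\[
J_0(z')-J_0(\bar z)=\nu^2+J_0'(\bar z;z'-\bar z)+2\langle\Delta y,C\zeta\rangle_R\ge(1-K\varepsilon)\nu^2 .
\]
For small $\varepsilon$, this is positive unless $z'=\bar z$.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}\label{app:lower}

\emph{Step 1: the sampling set.} The hypothesis means $\max\{T/2,T-\delta\}<T_0$. Choose $H$ strictly between this maximum and $\min\{T,T_0\}$, and choose $\delta'$ with $T-H<\delta'<\min\{\delta,H\}$. Let $\mathcal T$ have gaps at most $\delta$, contain $jH$ for all $j\ge1$, and avoid the intervals $(jH-\delta',jH)$. For the last claim of the theorem, take $H=T$ and the equidistant set instead. In both cases,
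\[
T/2<H\le T,\qquad H<T_0,\qquad k\big((j+1)H-T\big)=jH\quad(j\ge1).
\]

\emph{Step 2: the system.} Since $H<T_0$, there is $c>\kappa/2$ with $\vartheta:=e^{-cH}>1/2$. Let $\Theta\ge0$ be smooth and positive exactly on $(0,1)$. Consider
\begin{equation}\label{eq:cex}
\dot x_1=(u_1-c)x_1-u_2x_2+u_3\Theta(x_2),\qquad\dot x_2=u_2x_1-cx_2,\qquad y=x_1+w .
\end{equation}
Let $\mathcal U$ be a compact box containing the values of the two inputs constructed below, neither of which depends on the weights. For $P=I$, the left side of \eqref{eq:lmi} is
\[
(2u_1-2c+\kappa)\xi_1^2+2u_3\Theta'(x_2)\xi_1\xi_2-(2c-\kappa)\xi_2^2 .
\]
This is at most $R\xi_1^2/2$ for large $R$. Hence Assumption~\ref{ass:lmi} holds with $Q=R$.

Let $x\equiv0$ and $w\equiv0$. We use $H$-periodic inputs, described in the local time $\tau$ of the windows $[jH-T,jH]$. Minimizing pointwise over $\bar w$ reduces the problem at time $jH$, $j\ge2$, to
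\[
\min_{\bar\chi}\ |\bar\chi-p_j|_\Pi^2+Y(\bar\chi),\qquad
Y(\bar\chi)=\int_0^Te^{\tilde\alpha\tau}\bar x_1(\tau)^2d\tau,\qquad
\Pi=\frac{2\tilde Q+\tilde R}{\tilde Q\tilde R}\,\tilde P .
\]
By Step 1, the next prior is $p_{j+1}=\bar x(H)$. The first window $[0,H]$ corresponds to $\tau\in[T-H,T]$. We construct $\eta>0$ and treat the cases $\Pi\preceq\eta I$ and $\lambda_{\max}(\Pi)>\eta$ separately.

\emph{Step 3: small prior weights.} Let $u_1=u_2=0$. Let $u_3=1$ if $\tau\bmod H\in(H/3,2H/3)$, and $u_3=0$ otherwise. Let $\tau^*$ be the supremum of the times in $(0,T)$ with $u_3=1$, and put $b=e^{c\tau^*}$. The solutions are
\[
\bar x_2(\tau)=e^{-c\tau}\bar\chi_2,\qquad
e^{c\tau}\bar x_1(\tau)=\bar\chi_1+\int_0^\tau e^{cs}u_3(s)\Theta(e^{-cs}\bar\chi_2)\,ds .
\]
The integral vanishes on $[0,T]$ if $\bar\chi_2\ge b$, and it is nonconstant if $0<\bar\chi_2<b$. It is always constant on $[0,H/3]$ and on $[2H/3,H]$, so
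\begin{equation}\label{eq:x1}
\max\{|\bar\chi_1|,|\bar x_1(H)|\}\le K\sqrt{Y(\bar\chi)},\qquad K=\sqrt{6/H}.
\end{equation}
Fix $\varepsilon>0$ with $3\varepsilon<b\min\{2\vartheta-1,1-\vartheta\}$. By compactness, $\int_0^T\bar x_1^2$ has a positive minimum $Y_0$ on the set
\[
\mathcal Z=\{\bar\chi:\ |\bar\chi_1|\le1,\ (2\vartheta-1)b-3\varepsilon\le\bar\chi_2\le b-\varepsilon/2\}.
\]
Choose $\eta>0$ with $b^2\eta<Y_0$ and $Kb\sqrt\eta\le\min\{1,\varepsilon/2\}$.

Suppose $\Pi\preceq\eta I$. Put $\nu=\sqrt{\Pi_{22}}\le\sqrt\eta$ and $p^*=(0,\vartheta b)$. We claim that $|p_j-p^*|_\Pi\le\varepsilon\nu$ implies the same bound for $p_{j+1}$.

Let $\bar\chi$ be a global minimizer. Comparison with $(0,b)$, where $Y=0$, gives
\[
|\bar\chi-p_j|_\Pi^2+Y(\bar\chi)\le\big((1-\vartheta)b+\varepsilon\big)^2\nu^2\le b^2\nu^2 .
\]
By \eqref{eq:x1}, we have $|\bar\chi_1|\le1$, and the vectors $(\bar\chi_1,0)$ and $(\bar x_1(H),0)$ have $\Pi$-norm at most $\sqrt\eta\,Kb\nu\le\varepsilon\nu/2$. The triangle inequality yields
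\[
\nu|\bar\chi_2-\vartheta b|=|(0,\bar\chi_2)-p^*|_\Pi\le\big((1-\vartheta)b+3\varepsilon\big)\nu ,
\]
so $\bar\chi_2\ge(2\vartheta-1)b-3\varepsilon$. Since $Y(\bar\chi)<Y_0$, we have $\bar\chi\notin\mathcal Z$, and therefore $\bar\chi_2>b-\varepsilon/2$.

For $\xi\ge b$, the value $Y(\bar\chi_1,\xi)$ does not depend on $\xi$, whereas
\[
\tfrac\partial{\partial\xi}|(\bar\chi_1,\xi)-p_j|_\Pi^2\ge2\nu^2\big(\xi-\vartheta b-\tfrac32\varepsilon\big)>0 .
\]
Hence $\bar\chi_2\le b$. As $p_{j+1}=(\bar x_1(H),\vartheta\bar\chi_2)$, we obtain $|p_{j+1}-p^*|_\Pi\le(1+\vartheta)\varepsilon\nu/2<\varepsilon\nu$, which proves the claim.

Take $\hat\chi=(0,be^{-c(T-H)})$. Its trajectory has zero cost on the first window, so it is the unique minimizer there and $p_2=p^*$. By induction, $\hat x_2(jH)\ge e^{-cT}(b-\varepsilon/2)>0$ for all $j\ge2$.

\emph{Step 4: large prior weights.} Let $u_3=0$. The system is then linear, with transition matrix $\Phi(\tau)=e^{-c\tau}\Psi(\tau)$. A pulse in $u_1$ multiplies $\Psi$ by $\operatorname{diag}(\rho,1)$ for any desired $\rho>0$, and a pulse in $u_2$ rotates it. Scaling, rotating by $\pi/2$, scaling again and rotating back therefore multiplies $\Psi$ by $\rho I$. This can be done in arbitrarily short time, and all intermediate factors have norm at most $\max\{1,\rho\}$.

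For small $h>0$, do this on $[0,h]$ with $\rho=h$ and on $[H-h,H]$ with $\rho=2e^{cH}/h$, and set $u=0$ in between. Then $\Phi(H)=2I$. Moreover, $\|\Phi\|\le4$ on the two short intervals and $\|\Phi\|\le h$ between them. Since $T<2H$ and $\Phi(\tau+H)=2\Phi(\tau)$,
\[
\int_0^Te^{\tilde\alpha\tau}\|\Phi(\tau)\|^2d\tau\le5e^{\kappa T}(32h+Hh^2).
\]
Fix $h$ so that the right side is at most $\eta$. Then $Y(\bar\chi)=\bar\chi^\top\Gamma\bar\chi$ with $0\preceq\Gamma\preceq\eta I$, and
\[
p_{j+1}=2(\Pi+\Gamma)^{-1}\Pi\,p_j .
\]
The largest eigenvalue of this matrix is $2\max_{\xi\ne0}|\xi|_\Pi^2/|\xi|_{\Pi+\Gamma}^2$. It exceeds $1$ if $\lambda_{\max}(\Pi)>\eta$. The first window defines an invertible linear map $\hat\chi\mapsto p_2$, so we can make $p_2$ a corresponding eigenvector. Then $\hat x(jH)=\frac12\Phi(T)p_{j+1}$ is unbounded.\qed

\subsection{Proof of Proposition~\ref{prop:short}}\label{app:short}

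Let $T\le1$ and $\alpha=\kappa$. Let $\dot\zeta=\bar A\zeta+d$, $\zeta(0)=0$. In the direction of $(x(0),w)$, the derivative of the output is $-(\Delta y+C\zeta)$. With $S_0$ from \eqref{eq:S0}, stationarity and \eqref{eq:polar} give
\[
S_0+\|\bar w\|_Q^2\le|x(0)-p|_P^2+\|w\|_Q^2+\|\Delta y\|_R\|C\zeta\|_R .
\]
By \eqref{eq:S0}, $\|\Delta x\|_P^2\le LS_0$. Hence $\|\Delta y\|_R^2$ and $\|d\|_P^2$ are bounded by a constant times $LS_0+\|\Delta w\|_Q^2$. By Gronwall's inequality, $\|C\zeta\|_R$ is bounded by a constant times $L\|d\|_P$. Thus
\[
\|\Delta y\|_R\|C\zeta\|_R\le KL\big(LS_0+\|\Delta w\|_Q^2\big),
\]
where $K$ depends only on the system and its certificate.

If $2KT\le1$, then $KL\|\Delta w\|_Q^2\le\|\bar w\|_Q^2+\|w\|_Q^2$ and $KL^2\le1/2$. Therefore
\[
S_0\le\frac{|x(0)-p|_P^2+2\|w\|_Q^2}{1-KL^2}\le e^{2KT^2}\big(|x(0)-p|_P^2+2\|w\|_Q^2\big).
\]
So \eqref{eq:unroll} holds with $c_j=\bar c=e^{2KT^2}$ and $2|w|_Q^2$ in place of $\sigma(w)$. Since $H_0\ge T/2$, condition \eqref{eq:crit} is satisfied once $T<\kappa/(4K)$ as well.\qed

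\end{document}
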